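# Learning Composition Systems from Unlabeled Images When Parts Occur Alone with Generic Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a composition system, every part of an object also occurs as an object in its own right. We show that this property can make a hierarchy learnable. Consider a finite system with binary rules, in which each label has a fixed number of terminals and constituents are bound by tests from a known dictionary of depth $d$. The labels and rules are unknown, may be ambiguous, and need not be context free. Let $M$ bound the size of the system and the likelihood ratios of its bindings, and let the frequencies with which the labels occur alone be randomly perturbed by $1/M$. Then unlabeled, unparsed images suffice to learn the image distribution to within $1/M$ in time $M^{O(d)}$, along with features that linearly represent the distribution of every hidden label. Balanced systems on $n$ terminals have $d=O(\log n)$. For statistical query algorithms the exponent is optimal up to a constant factor, and without the perturbation the cost is $2^{\Omega(n)}$ even for balanced context-free systems.

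## 1 Introduction

Where do parts come from? Geman, Potter and Chi ([8]) gave a probabilistic formulation of the idea that objects are hierarchies of reusable parts. Their rules were designed by hand, although they raised the possibility of estimating the costs of compositions. The larger hope, which goes back at least to Barlow's "suspicious coincidences" ([2]), is that the hierarchy can be learned from raw data, by noticing which of the parts already known occur together more often than chance would allow. Working vision systems have been built on this principle (see, for example, Zhu et al. [23]).

The theory has been discouraging. Small automata and latent trees can conceal noisy parities (Kearns et al. [11], Mossel and Roch [16]), and the parameters of a probabilistic context-free grammar need not be identifiable (Hsu, Kakade and Liang [9]). Positive results therefore restrict the rules, through rank conditions ([16]), anchor words (Clark and Fijalkow [5]), random perturbation of the emission parameters (Bhaskara et al. [3]), or nondegenerate statistics on a fixed tree (Mossel [15], Malach and Shalev-Shwartz [13], Ren et al. [20]). Parley, Cagnetta and Wyart ([18]) study varying trees with random rules and observed root labels. Alternatively, the learner is given help, in the form of conditional queries (Liu and Moitra [12]) or labels for the intermediate concepts (Rivest and Sloan [21], Daniely [6]).

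A composition system differs from a grammar in a way that looks like a technicality. There is no start symbol. The absolute continuity condition that defines a compositional measure forces every label that is used as a constituent to occur alone with positive frequency ([8], §4.2.2, Remark 4). A world that contains letters must also contain stray strokes.

Our aim is to show that this technicality removes the computational obstacle. We study finite binary systems whose labels have fixed sizes and whose binding tests come from a known dictionary of depth $d$. The rule probabilities are arbitrary, apart from a bound on the likelihood ratios of the bindings, and this bound is vacuous for context-free rules. Only the stand-alone frequencies are perturbed, in the spirit of smoothed analysis (Spielman and Teng [22]). The perturbation leaves the distribution of images of each given label unchanged. The learner sees one sample of images, with neither labels nor parses, and it learns in time $M^{O(d)}$, where $M$ bounds the parameters of the problem (Theorem 3.1). Within the statistical query model, the exponent has the right order (Theorem 6.1) and the hypothesis on frequencies cannot be dropped (Proposition 6.2).

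The benefit of meeting small structures before large ones was studied experimentally by Elman ([7]), and the staircase functions of Abbe et al. ([1]) are a supervised relative. In our setting the intermediate structures are unknown distributions, and all those of a given size are seen only through a single mixture. The main step is a way to recover, from that one mixture, a small linear space that nearly contains all of its components (§4).

## 2 Example: Hidden Parities

We begin with an informal look at the standard hard example. Let $n=2^d$, and let each of $n$ sites carry two signs, so that the terminal set is $T=\{-1,1\}^2$. A secret $a\in\{1,2\}^n$ selects one sign at each site. For a dyadic interval $v$, let $\pi_v$ be the product of the selected signs over $v$, regarded as a function on $T^{|v|}$.

Introduce labels $(v,+)$ and $(v,-)$ with image distributions $u\cdot(1\pm\pi_v)$, where $u$ is uniform. For the full interval keep only $(v,+)$. If $v$ has halves $v'$ and $v''$, an instance of $(v,s)$ is made by choosing a fair sign $s'$ and concatenating independent instances of $(v',s')$ and $(v'',ss')$. This is a balanced context-free system with fewer than $4n$ labels.

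Suppose that the label $l$ occurs alone with frequency $Q(l)$. The images of size $k<n$ then have the unnormalized distribution

$$u\cdot\sum_{|v|=k}\Big[Q(v,+)+Q(v,-)+\big(Q(v,+)-Q(v,-)\big)\pi_v\Big].$$

If parts never occur alone, or if the two signs are exactly equally frequent, these images say nothing about the secret. But after a slight perturbation of $Q$, every $\pi_v$ is visible. The parities of size $2k$ can be sought among the pairwise products of those of size $k$, and products that show no correlation with the data can be discarded.

Discarding is essential. If all products were kept, the number of features would be squared at each level and would reach $|T|^{2^d}$. It is easy here because the components are orthogonal, belong to a known basis, and decompose in only one way. In general the components may be linearly dependent, an image may have many parses, and a small correlation at one level may matter greatly at the next. We need a rule for discarding that is safe in all of these circumstances.

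## 3 Systems and Their Images

### 3.1 Joins and Labels

Let $T$ be a finite set of terminals. An *image of size $k$* is an element of $T^k$, $1\le k\le n$.

> **Definition.** A *join* of size $k$ is a pair $\kappa=(I,\chi)$, where $I$ is a nonempty proper subset of $\{1,\dots,k\}$ and $\chi:T^k\to\{0,1\}$ is a *binding test*. Its *constituent sizes* are $|I|$ and $k-|I|$. A *dictionary* is a finite set of joins in which every constituent size is either 1 or the size of a join.

A join assembles two images $x,y$ into the image $z$ with $z_I=x$ and $z_{I^c}=y$, and accepts the result if $\chi(z)=1$. Size 1 has *depth* 0. The depth of any other size is one more than the largest depth of a constituent size of its joins. The depth $d\ge1$ of the dictionary is the largest depth of a size.

> **Definition.** A *system* on a dictionary has a finite set $N$ of labels, each with a size. A label $l$ of size 1 carries an arbitrary distribution $p_l$ on $T$. A *compound* label $l$, of size $k\ge2$, carries a distribution $Q_l$ on *rules* $b=(l',l'',\kappa)$, where $\kappa=(I,\chi)$ is a join of size $k$ and $l',l''$ have its two constituent sizes. Its image distribution is
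>
> $$p_l(z)=\sum_b \frac{Q_l(b)}{Z_b}\,\chi(z)\,p_{l'}(z_I)\,p_{l''}(z_{I^c}),\tag{1}$$
>
> where $Z_b>0$ is the probability that $\kappa$ accepts independent images drawn from $p_{l'}$ and $p_{l''}$.

Given a probability $Q$ on $N$, the data are independent images from

$$f=\sum_{l\in N}Q(l)\,p_l .$$

We write $f_k$ for the restriction of $f$ to $T^k$, and we put $W=\max_l\sum_bQ_l(b)/Z_b$.

**Remarks.**

1. Suppose that the joins are concatenations, and that the tests used by a label for a given pair of constituent labels are mutually exclusive. Then $f$ is the distribution of the yield under the compositional measure of [8], with binding value $b=(l',l'',\kappa)$. The "win" of that composition is $Q(l)Q_l(b)/(Q(l')Q(l'')Z_b)$. Up to label frequencies, then, $W$ bounds the total of the wins for a label. General sets $I$ allow two-dimensional layouts and discontinuous constituents.

2. A test may inspect any detail of the two images, such as the distance between the endpoints of two strokes. The system is therefore not context free in general. In the context-free case all tests are identically 1, and $W=1$.

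3. A label with instances of several sizes must be split into one label for each size. The hypothesis on frequencies made below then applies to the split labels.

### 3.2 The Learning Theorem

> **Definition.** A system is *$M$-bounded* if $|T|$, $|N|$, $n$, $W$ and the number of joins are all at most $M$. A random $Q$ is *$M$-generic* if, for each compound label $l$, the conditional distribution of $Q(l)$ given the frequencies of the other compound labels has a density bounded by $M$.

For example, the compound frequencies could be independent and uniform on any intervals of length $1/M$, with the remaining mass on labels of size 1. The system itself is fixed before $Q$ is drawn.

We count operations on real numbers. Spectral decompositions are primitives of polynomial cost, and a binding test or a uniform random number costs one operation. We write $\|\cdot\|_1$ for the $\ell_1$ norm.

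**Theorem 3.1** *There is an algorithm with the following property. It is given $M\ge2$, the set $T$, a dictionary of depth $d$, and $M^{O(d)}$ independent images from an unknown $M$-bounded system on that dictionary, whose frequencies $Q$ are $M$-generic. It runs in time $M^{O(d)}$. With probability at least $1-1/M$, over $Q$, the sample and its own randomness, it returns:*

*(a) a function $g\ge0$ with $\|g-f\|_1\le1/M$, and a sampler whose output distribution is within $1/M$ of $f$ in $\ell_1$;*

*(b) a function $\mu>0$ and a feature map $\phi$ with $M^{O(d)}$ coordinates, such that for every label $l$, of size $k$ say, there is a vector $a_l$ with*

$$\sum_{z\in T^k}\big|p_l(z)-\mu(z)\langle a_l,\phi(z)\rangle\big|\le 1/M .$$

*Evaluating $g$, $\mu$ or $\phi$, or drawing a sample, takes time $M^{O(d)}$. All implied constants are absolute.*

Since $M$ can be increased at will, the theorem covers any accuracy, confidence and amount of perturbation.

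**Corollary 3.2** *Consider a probabilistic context-free grammar in Chomsky normal form in which each nonterminal yields strings of one length, at most $n$, and each binary rule gives at least a third of that length to each side. Let $M$ bound $n^2$ and the numbers of terminals and nonterminals. If the initial nonterminal is drawn from an $M$-generic $Q$, then the conclusions of Theorem 3.1 hold with time and sample size $M^{O(\log n)}$.*

**Proof.** Take for the dictionary all such concatenations of size at most $n$, with trivial tests. There are at most $n^2$ of them, $W=1$, and $d\le\log_{3/2}n$. $\square$

**Remarks.**

1. The corollary assumes nothing about ranks, ambiguity or the sizes of the rule probabilities. The learner is told neither the rules nor the shapes of the trees.

2. Part (b) is a statement about recognition. For two labels $l,l'$ of the same size, the sign of $\langle Q(l)a_l-Q(l')a_{l'},\phi(z)\rangle$ separates them with error within $1/M$ of the Bayes error. Indeed, the excess error of a plug-in rule is at most the $\ell_1$ error of its discriminant. Thus one set of features, learned without supervision, serves for every such pair.

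3. The algorithm does not return the rules or the vectors $a_l$. In general these cannot be determined from $f$.

## 4 Recovering the Components of a Single Mixture

### 4.1 The Geometric Viewpoint

Suppose that $D$ features suffice for the constituents of some join. A composite made with that join is then described by a $D\times D$ matrix of low rank, and so is the mixture of all such composites. What does the mixture reveal about a component $p$?

Changing the frequency of $p$ moves the mixture along a line, and the whole line consists of low-rank matrices. At a typical point of the line, therefore, $p$ is *tangent* to the set of low-rank matrices. The tangent space at a matrix of rank $r$ has dimension at most $2rD$, rather than $D^2$, and it can be computed from that matrix alone. In exact arithmetic this observation is classical; it underlies the work of Flanders on spaces of matrices of bounded rank (*J. London Math. Soc.* 37:10–16, 1962).

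We need more. With several joins, we observe only a sum of linear images of low-rank matrices, and the summands are not identifiable. The features are inexact, and singular values may be arbitrarily small. We therefore fit the mixture with a nuclear norm penalty (cf. Recht, Fazel and Parrilo [19]), and use the tangent space of the *fit*. It will not matter whether the fit is the true decomposition.

### 4.2 The Unmixing Proposition

Let $H$ be the space of block-diagonal matrices with blocks of given shapes $m_i\times n_i$. Write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the Frobenius, nuclear and operator norms, and give $H$ the Frobenius inner product. Let $J$ be a linear map from $H$ to a Euclidean space, with $\|J\|\le L$ for some $L\ge1$. Let $J_i$ be its restriction to the $i$th block, and put

$$w(J)=\sum_i\|J_i\|^2(m_i+n_i).$$

Fix $\beta\ge1$ and $0<\varepsilon\le1$, and set

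$$\lambda=\frac{\varepsilon^2}{\beta},\qquad\theta=\frac{\varepsilon\lambda^2}{512L^3\beta^2}.$$

Call a vector $u$ *simple* if $\|u-JA\|\le\varepsilon$ for some $A$ with $\|A\|_*\le\beta$. The simple vectors form a convex set containing 0. For any $u$, let $A(u)$ be a minimizer of

$$\mathcal E_u(A)=\tfrac12\|u-JA\|^2+\lambda\|A\|_*,$$

and put $r(u)=u-JA(u)$ and $R(u)=J^*r(u)$. In the application, $R(u)$ is the table of observed minus predicted co-occurrences of features.

Given $\hat R\in H$, let $P$ and $P'$ be the block-diagonal orthogonal projections onto its left and right singular vectors with singular values exceeding $\lambda/2$. Define

$$\mathcal V(\hat R)=\{X\in H:\ (\mathrm{Id}-P)X(\mathrm{Id}-P')=0\}.$$

This is the rule for discarding: a product of two features is kept if at least one of them is a leading direction of $\hat R$.

**Proposition 4.1** *Let $u_0$ and $p$ be simple, and let $u_t=u_0+tp$.*

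*(a) If $t\in[0,1]$ and $\|\hat R-R(u_t)\|_F\le\theta$, then $\dim\mathcal V(\hat R)\le256\beta^2w(J)/\varepsilon^2$.*

*(b) Let $t\in[0,1]$ be random, with density bounded by $M$, and let $0<\gamma<1$. With probability at least $1-\gamma$, the following holds for every $\hat R$ with $\|\hat R-R(u_t)\|_F\le\theta$. There is an $X\in\mathcal V(\hat R)$ with*

$$\|p-JX\|\le5\varepsilon\sqrt{M/\gamma},\qquad\|X\|_F\le32L^2\beta^2/\theta .$$

**Proof.** For $t\in[0,2]$, the vector $u_t$ is within $3\varepsilon$ of some $JA$ with $\|A\|_*\le3\beta$. Hence $\min\mathcal E_{u_t}\le7.5\,\varepsilon^2$, and

$$\|r(u_t)\|\le4\varepsilon,\qquad\|A(u_t)\|_*\le8\beta.\tag{2}$$

Optimality says that $R(u)$ is a subgradient of $\lambda\|\cdot\|_*$ at $A(u)$:

$$\|R(u)\|_{op}\le\lambda,\qquad\langle R(u),A(u)\rangle=\lambda\|A(u)\|_*.\tag{3}$$

It follows that $\langle R(u')-R(u),A(u')-A(u)\rangle\ge0$. Since $JA(u)=u-r(u)$, this is the familiar inequality for proximal maps (Moreau [14]):

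$$\|r(u')-r(u)\|^2\le\langle r(u')-r(u),\,u'-u\rangle.\tag{4}$$

In particular $r$ does not depend on the choice of minimizer, and it is 1-Lipschitz.

For (a), note that the $i$th block of $R(u_t)$ has Frobenius norm at most $4\varepsilon\|J_i\|$. It therefore has at most $256\beta^2\|J_i\|^2/\varepsilon^2$ singular values exceeding $\lambda/4$. As $\theta\le\lambda/4$, the same number bounds the rank of the $i$th blocks of $P$ and $P'$. The $i$th block of $\mathcal V(\hat R)$ has dimension at most that rank times $m_i+n_i$. Sum over $i$.

For (b), put $h=\theta/(2L^2\beta)$ and consider the difference quotient

$$\Delta=\frac{A(u_{t+h})-A(u_t)}{h}.$$

We first show that $J\Delta$ is usually close to $p$. Let $\rho(t)=\langle r(u_t),p\rangle$. Write $p=JA+v$, with $\|A\|_*\le\beta$ and $\|v\|\le\varepsilon$. By (2) and (3), for $t\in[0,2]$,

$$|\rho(t)|\le|\langle R(u_t),A\rangle|+|\langle r(u_t),v\rangle|\le\lambda\beta+4\varepsilon^2=5\varepsilon^2.$$

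Now $p-J\Delta=(r(u_{t+h})-r(u_t))/h$, so (4) gives

$$\|p-J\Delta\|^2\le\frac{\rho(t+h)-\rho(t)}{h}.$$

The right-hand side is nonnegative, and its integral over $[0,1]$ is $h^{-1}\big(\int_1^{1+h}\rho-\int_0^h\rho\big)\le10\varepsilon^2$. By Markov's inequality, with probability at least $1-\gamma$,

$$\|p-J\Delta\|\le\varepsilon\sqrt{10M/\gamma}.\tag{5}$$

Next we show that $\Delta$ is always close to $\mathcal V(\hat R)$. Since $\|p\|\le2L\beta$, we have $\|R(u_{t+h})-R(u_t)\|_F\le Lh\|p\|\le\theta$. Let $u$ be either $u_t$ or $u_{t+h}$, so that $\|R(u)-\hat R\|_{op}\le2\theta$. Let $A(u)=U\Sigma V^\top$ be a singular value decomposition with $\Sigma$ positive. By (3),

$$R(u)V=\lambda U,\qquad R(u)^\top U=\lambda V.$$

Put $x=\|(\mathrm{Id}-P)U\|_{op}$ and $y=\|(\mathrm{Id}-P')V\|_{op}$. The matrix $(\mathrm{Id}-P)\hat R=(\mathrm{Id}-P)\hat R(\mathrm{Id}-P')$ has norm at most $\lambda/2$. Therefore

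$$\lambda x=\|(\mathrm{Id}-P)R(u)V\|_{op}\le\tfrac12\lambda y+2\theta,$$

and symmetrically $\lambda y\le\frac12\lambda x+2\theta$. Hence $x,y\le4\theta/\lambda$, and by (2),

$$\|(\mathrm{Id}-P)A(u)(\mathrm{Id}-P')\|_F\le128\beta\theta^2/\lambda^2 .$$

Let $X=\Delta-(\mathrm{Id}-P)\Delta(\mathrm{Id}-P')$, the orthogonal projection of $\Delta$ onto $\mathcal V(\hat R)$. Then

$$\|J(\Delta-X)\|\le\frac{256L\beta\theta^2}{\lambda^2h}=\varepsilon.$$

Together with (5), this gives the first bound. The second follows from $\|X\|_F\le\|\Delta\|_F\le16\beta/h$. $\square$

The error in (b) is *linear* in $\varepsilon$. The loss of any power of $\varepsilon$ at each level would lead to an exponent that grows exponentially with depth.

### 4.3 Estimation

The matrix $\hat R$ can be computed from approximate moments.

**Proposition 4.2** *Let $u$ be simple and let $\xi\le(\theta/(22L\beta))^2$. Suppose that $\hat\Gamma$ is a positive semidefinite operator on $H$, with $\|\hat\Gamma-J^*J\|\le\xi$, and that $\|\hat y-J^*u\|_F\le\xi$. Let $\hat A$ minimize*

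$$\tfrac12\langle A,\hat\Gamma A\rangle-\langle\hat y,A\rangle+\lambda\|A\|_*$$

*over $\|A\|_*\le8\beta$, to within $\xi$. Then $\hat R=\hat y-\hat\Gamma\hat A$ satisfies $\|\hat R-R(u)\|_F\le\theta$, and $\|u-J\hat A\|\le5\varepsilon$.*

**Proof.** On the ball, the objective is within $40\beta^2\xi$ of $\mathcal E_u-\frac12\|u\|^2$. The ball contains $A(u)$, by (2). Using (3) for the first inequality,

$$\tfrac12\|J(\hat A-A(u))\|^2\le\mathcal E_u(\hat A)-\mathcal E_u(A(u))\le81\beta^2\xi .$$

So $\|J(\hat A-A(u))\|\le13\beta\sqrt\xi\le\varepsilon$, which with (2) gives the second claim. Finally, $\|\hat R-R(u)\|_F\le\xi+8\beta\xi+13L\beta\sqrt\xi\le\theta$. $\square$

## 5 The Recursive Construction

We now prove Theorem 3.1. Two things must be controlled during the recursion. The norms of the components must not be squared at each level, so we refit a reference measure at every size. And the factor $\varepsilon^{-2}$ in Proposition 4.1(a) must not be paid anew at each level, so we keep features at all accuracies and give less weight to the finer ones.

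### 5.1 Representations

Increase $M$, if necessary, to a power of 2 that is at least 512. Set

$$B=3M^4,\qquad C=M^2B^2,\qquad\beta=4M^5B^2,\qquad L=2M,\qquad\gamma=M^{-6},$$

and, for $0\le j\le d$,

$$S_j=\big(11(d-j)+3\big)\log_2M,\qquad w_j=M\,(2^{16}M^6B^2\beta^2)^j .$$

Since $d\le n\le M$, we have $S_0+1\le M^2$. Let $\Lambda=8BM\sqrt{w_d}\,2^{S_0}$. All of $2^{S_0}$, $w_d$ and $\Lambda$ are $M^{O(d)}$.

For a positive function $\mu$ on $T^k$, define $\|v\|_\mu^2=\sum_zv(z)^2/\mu(z)$. If $\mu$ has total mass at most 1, then $\|v\|_1\le\|v\|_\mu$.

> **Definition.** Let the size $k$ have depth $j$, and write $S=S_j$. A *representation* for $k$ consists of a function $\mu>0$ on $T^k$, of mass at most 1, and maps $\phi_s:T^k\to\mathbb R^{D_s}$, $0\le s\le S$, such that:
>
> **(R1)** $D_s\le w_j4^s$ and $\sum_z\mu(z)\phi_s(z)\phi_s(z)^\top\preceq4^{-s}\,\mathrm{Id}$.
>
> **(R2)** The vector $\phi=(\phi_0,\dots,\phi_S)$ satisfies $|\phi(z)|\le\Lambda$ for all $z$.
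>
> **(R3)** $\|(p_l-B\mu)_+\|_\mu\le2^{-S}$ for every label $l$ of size $k$.
>
> **(R4)** For every such $l$ there are vectors $a_{l,s}$, with $|a_{l,s}|\le2B$, for which $u_l=\mu\sum_s\langle a_{l,s},\phi_s\rangle$ satisfies $\|p_l-u_l\|_\mu\le2^{-S}$.

These conditions do not involve $Q$. They imply $\|p_l\|_\mu\le B+1$ and $\|u_l\|_\mu\le B+2$.

For size 1, let $\mu$ be uniform, let $\phi_0(z)$ be $\sqrt{|T|}$ times the indicator vector of $z$, and let the other $\phi_s$ be empty. The conditions hold with no error, taking $a_{l,0}=\sqrt{|T|}\,p_l$.

The remaining sizes are treated in increasing order. Each stage uses a fresh batch of images, with the number of images fixed in advance, and ignores those in the batch that are not of its own size.

### 5.2 From Constituents to Composites

Let $k\ge2$ have depth $j$, and suppose that we have representations for the smaller sizes. Write

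$$S=S_j,\qquad\varepsilon_s=\frac{2^{-s}}{8B}\quad(0\le s\le S).$$

For now assume that the estimates called for below are accurate, and that every label of size $k$ has

$$Q(l)\ge M^{-4}.\tag{6}$$

Probabilities and costs are accounted for in §5.3.

**Products.** For a join $\kappa=(I,\chi)$ of size $k$, let $(\mu',\phi')$ and $(\mu'',\phi'')$ be the representations of its constituent sizes. Put $\mu_\kappa(z)=\mu'(z_I)\mu''(z_{I^c})$. Let $\nu$ be the average of the $\mu_\kappa$ over the joins of size $k$. Then $\nu$ has mass at most 1, and $\mu_\kappa\le M\nu$. Consequently

$$\|\chi v\|_\nu\le\sqrt M\,\|v\|_{\mu_\kappa}\quad\text{for every }v.\tag{7}$$

Let $H$ have one block for each triple $(\kappa,s',s'')$. Define $\Phi(z)\in H$ by giving that block the value

$$\chi(z)\,\frac{\mu_\kappa(z)}{\nu(z)}\,\phi'_{s'}(z_I)\,\phi''_{s''}(z_{I^c})^\top .$$

Define $J$, from $H$ to the functions on $T^k$ with norm $\|\cdot\|_\nu$, by $JA=\nu\,\langle A,\Phi\rangle$. Then

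$$J^*f_k=\sum_zf_k(z)\Phi(z),\qquad J^*J=\sum_z\nu(z)\,\Phi(z)\otimes\Phi(z).\tag{8}$$

By (7) and (R1), the block $i=(\kappa,s',s'')$ has

$$\|J_i\|^2\le M4^{-s'-s''},\qquad m_i+n_i\le2w_{j-1}4^{s'+s''}.$$

Summing the first bound gives $\|J\|\le L$. There are at most $M^5$ blocks, so

$$w(J)\le2M^6w_{j-1}.\tag{9}$$

**The composites are simple.** The constituent representations have errors at most $\eta=2^{-S_{j-1}}=2^{-S}M^{-11}$. In (1), replace $p_{l'}$ and $p_{l''}$ by $u_{l'}$ and $u_{l''}$. The result is $JA_l$, where the block $(\kappa,s',s'')$ of $A_l$ is

$$\sum_{b=(l',l'',\kappa)}\frac{Q_l(b)}{Z_b}\,a_{l',s'}\,a_{l'',s''}^\top .$$

Hence $\|A_l\|_*\le WM^4(2B)^2\le\beta$. Each product changes by at most $4B\eta$ in the norm $\|\cdot\|_{\mu_\kappa}$. By (7),

$$\|p_l-JA_l\|_\nu\le4M^2B\eta\le\varepsilon_S,$$

where the last inequality is $288M^{10}\le M^{11}$. So each $p_l$ of size $k$ is simple at every accuracy $\varepsilon_s$. By convexity the same is true of $f_k$, and of $f_k-Q(l)p_l$.

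Now repeat the calculation with $\min(p_{l'},B\mu')$ and $\min(p_{l''},B\mu'')$ in place of $u_{l'}$ and $u_{l''}$. By (R3) the error bound is the same, and the resulting function is at most $WB^2M\nu\le C\nu$. Summing over labels,

$$\|(f_k-C\nu)_+\|_\nu\le\varepsilon_S.\tag{10}$$

**Unmixing.** Estimate the two sums in (8). For each $s$, apply Proposition 4.2 with $u=f_k$ and $\varepsilon=\varepsilon_s$, obtaining $\hat A_s$ and $\hat R_s$. Put $\mathcal V_s=\mathcal V(\hat R_s)$. By Proposition 4.1(a) and (9),

$$\dim\mathcal V_s\le\tfrac12w_j4^s.\tag{11}$$

Fix a label $l$ of size $k$. The batches seen at earlier stages have distributions determined by $f_2,\dots,f_{k-1}$, none of which involves $Q(l)$. Condition on those stages and on the frequencies of the other compound labels. This fixes $J$ and $f_k-Q(l)p_l$, while $Q(l)$ still has density bounded by $M$.

So Proposition 4.1(b) applies, with $t=Q(l)$ and $p=p_l$. For each $s$, outside an event of probability $\gamma$, there is an $X_{l,s}\in\mathcal V_s$ with

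$$\|p_l-JX_{l,s}\|_\nu\le5M^{7/2}\varepsilon_s\le\tfrac53B\varepsilon_s,\qquad\|X_{l,s}\|_F\le\Theta.\tag{12}$$

Here $\Theta=M^{O(d)}$ is the value of $32L^2\beta^2/\theta$ at $\varepsilon=\varepsilon_S$. Assume (12) for all $l$ and $s$.

**The new reference measure.** Let $g_k$ be $J\hat A_S$, clipped pointwise to the interval $[0,C\nu]$. Clipping is a pointwise contraction, so Proposition 4.2 and (10) give

$$\|g_k-f_k\|_\nu\le6\varepsilon_S.\tag{13}$$

In particular $g_k$ has mass at most 2. Define

$$\mu=(\nu+g_k)/3 .$$

Then $\mu$ has mass at most 1, $\nu/3\le\mu\le C\nu$, and $\|\cdot\|_\mu\le\sqrt3\,\|\cdot\|_\nu$. By (6),

$$p_l\le M^4f_k\le B\mu+\tfrac B3|f_k-g_k|.$$

Therefore

$$\|(p_l-B\mu)_+\|_\mu\le4B\varepsilon_S=\tfrac12\,2^{-S},\tag{14}$$

which is (R3). Also, from (12),

$$\|p_l-JX_{l,s}\|_\mu\le3B\varepsilon_s=\tfrac38\,2^{-s}.\tag{15}$$

**The new features.** Put $X_{l,-1}=0$ and $\mathcal V_{-1}=\{0\}$. The increment $Y_{l,s}=X_{l,s}-X_{l,s-1}$ lies in $\mathcal V_s+\mathcal V_{s-1}$. By (11), this space has dimension $D_s\le w_j4^s$. By (14) and (15),

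$$\|JY_{l,s}\|_\mu\le(B+1)2^{-s}.$$

Let $\Pi_s:H\to\mathbb R^{D_s}$ give the coordinates, in an orthonormal basis, of the orthogonal projection onto $\mathcal V_s+\mathcal V_{s-1}$. Define

$$\psi_s=\frac{\nu}{\mu}\,\Pi_s\Phi,\qquad\Gamma_s=\sum_z\mu(z)\psi_s(z)\psi_s(z)^\top .$$

For $Y$ in that space, $JY=\mu\langle\Pi_sY,\psi_s\rangle$ and $\|JY\|_\mu^2=\langle\Pi_sY,\Gamma_s\Pi_sY\rangle$.

Estimate $\Gamma_s$ by a positive semidefinite matrix, to within $\tau=4^{-S}/(8\Theta^2)$ in operator norm, and add $\tau\,\mathrm{Id}$. The result $G_s$ is invertible, and $\Gamma_s\preceq G_s\preceq\Gamma_s+2\tau\,\mathrm{Id}$. Set

$$\phi_s^\circ=2^{-s}G_s^{-1/2}\psi_s,\qquad a_{l,s}=2^sG_s^{1/2}\Pi_sY_{l,s}.$$

The maps $\phi_s^\circ$ satisfy (R1), and $\mu\sum_s\langle a_{l,s},\phi^\circ_s\rangle=JX_{l,S}$. Moreover,

$$|a_{l,s}|^2\le4^s\big(\|JY_{l,s}\|_\mu^2+2\tau(2\Theta)^2\big)\le(B+1)^2+1\le4B^2 .$$

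It remains to bound the features. Let $E=\{z:|\phi^\circ(z)|>\Lambda\}$, and let $\phi$ equal $\phi^\circ$ off $E$ and 0 on $E$. This gives (R2) and preserves (R1). Taking traces in (R1) shows that $\sum_z\mu|\phi^\circ|^2\le M^2w_j$, and hence $\mu(E)\le\varepsilon_S^2$. By (14) and (15),

$$\|p_l-1_{E^c}JX_{l,S}\|_\mu\le\tfrac38\,2^{-S}+\|1_Ep_l\|_\mu\le\tfrac38\,2^{-S}+\tfrac12\,2^{-S}+B\varepsilon_S=2^{-S}.$$

This is (R4). We have built a representation for $k$.

### 5.3 Sampling and Cost

Evaluating a representation at one image takes at most $2M$ evaluations of shallower representations, and $M^{O(d)}$ further operations. The total is $M^{O(d)}$.

We also need sums against $\nu$, whose mass is not known exactly. For these we use the resampling device of nested sequential Monte Carlo (Naesseth, Lindsten and Schön [17]). Call a random pair $(\mathsf z,\mathsf v)$, with $\mathsf v\ge0$, a *weighted sample* from a measure $\pi$ if

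$$\mathbb E[\mathsf v\,1_{\mathsf z=z}]=\pi(z)\quad\text{for all }z.$$

We claim that each $\mu$ has a weighted sampler with $\mathbb E\mathsf v^2\le2$. This is clear for size 1. Given such samplers for the constituents, choose a join of size $k$ uniformly, draw two independent weighted samples, assemble the images without testing them, and multiply the weights. This is a weighted sample from $\nu$, with $\mathbb E\mathsf v^2\le4$.

Now let $0\le\pi\le C\nu$. Draw $t$ weighted samples from $\nu$, and multiply each weight by $\pi/\nu$ at its image. Select one image with probability proportional to its new weight (arbitrarily, if all weights vanish), and attach to it the average of the $t$ new weights. The result is a weighted sample from $\pi$, and its weight has variance at most $4C^2/t$. Taking $\pi=\mu$ and $t=4C^2$ proves the claim. One draw costs $(8C^2)^dM^{O(d)}=M^{O(d)}$ operations.

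By (R2), $\|\Phi(z)\|_F\le M\Lambda^2$. We estimate $J^*f_k$ by an average over the batch, counting images of other sizes as zero. We estimate $J^*J$ and the $\Gamma_s$ with weighted samples from $\nu$, recalling that $\nu/\mu\le3$. The dimensions, the second moments and the reciprocals of the required accuracies are all $M^{O(d)}$.

By Chebyshev's inequality, $M^{O(d)}$ draws make every estimate accurate, outside an event of probability $M^{-2}$. We include here the empirical frequencies of the sizes, each to within $M^{-3}$, and an empirical estimate $g_1$ of $f_1$, to within $M^{-3}$ in $\ell_1$. These come from a separate batch. The convex programs of Proposition 4.2 are solved in time $M^{O(d)}$ by the projected subgradient method. The algorithm is halted if it exceeds its time bound.

Condition (6) fails for some compound label with probability at most $M^{-2}$. Property (12) fails for some label and scale, at a stage whose predecessors have succeeded, with probability at most $M^3\gamma=M^{-3}$. So with probability at least $1-1/M$ the construction succeeds at every size.

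Part (b) of the theorem now follows from (R4), since $2^{-S_j}\le M^{-3}$. For part (a), let $g$ equal $g_k$ on $T^k$, and 0 on sizes that have no joins and exceed 1. By (13), $\|g_k-f_k\|_1\le M^{-3}$ for each $k$, so $\|g-f\|_1\le M^{-2}$.

To sample, choose $k$ according to its empirical frequency. If $k=1$, draw from the empirical distribution. Otherwise run the procedure above with $\pi=g_k$ and $t=4C^2M^6$, and discard the weight. The weight has standard deviation at most $M^{-3}$. Hence the distribution of the image, multiplied by the mass of $g_k$, is within $M^{-3}$ of $g_k$ in $\ell_1$. The total error is at most $4M^{-2}\le1/M$. This proves Theorem 3.1. $\square$

## 6 Lower Bounds

Could the dependence on depth be avoided? Is genericity needed? We answer within the statistical query model of Kearns ([10]). An algorithm with *tolerance* $\zeta$ submits functions of the data, with values in $[-1,1]$, and receives their expectations to within $\zeta$. Its running time is unrestricted.

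The algorithm of §5 belongs to this model, with $M^{O(d)}$ queries and tolerance $M^{-O(d)}$, because it uses the data only through averages of bounded functions. One precaution is needed, since the errors in the answers might depend on $Q$. Add to each answer independent uniform noise, of width smaller than the required accuracy and larger than the tolerance by a factor of $M^2$ times the number of queries. The transcript is then within $M^{-2}$, in total variation, of one in which stage $k$ depends on $f$ only through $f_k$.

Both lower bounds use a standard argument (Blum et al. [4]). Let a secret be chosen uniformly. Suppose there is a reference distribution, not depending on the secret, whose expectation for any given query is a legal answer for all but a fraction $\rho$ of the secrets. Suppose also that no output is correct for more than a fraction $\rho'$ of them. If the reference answer is given whenever it is legal, then an algorithm that makes $t$ queries succeeds with probability at most

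$$t\rho+\rho'.\tag{16}$$

### 6.1 Depth

A binding test can magnify a rare event by a factor of $W$. A chain of $d$ tests can therefore expose structure that was almost invisible when it was assembled.

**Theorem 6.1** *Let $q$ be a prime, let $8\le r\le q$, and let $M=q^4$. There are a dictionary of depth less than $3r$, a family of $M$-bounded systems on it with a common label set, and an $M$-generic $Q$, with the following property. Any statistical query algorithm with tolerance $M^{-r/16}$ that estimates $f$ to within $1/M$ in $\ell_1$, with probability at least $1/2$ for each system in the family, makes at least $M^{r/16}/64$ queries. This holds even if it knows $Q$ and its queries can see the label of the image.*

**Proof.** Let $T=\mathbb F_q$. There is one join of each size $2,\dots,3r$, and it appends a single terminal. The test is trivial up to size $2r$. At size $2r+i$ it requires $z_i=0$.

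The secret is a nonzero $a\in\mathbb F_q^r$. Let $u$ and $\delta$ be the uniform distribution and the point mass at 0 on $\mathbb F_q^r$, and put $\tau=q^{1-r}$. We identify labels with their image distributions. They are as follows.

1. There is a label for each terminal. For each size $1,\dots,r-1$, there are labels for the uniform string and for the zero string.
2. For $s\in\mathbb F_q$ there is a label $H_{0,s}$ of size $r$. We take $H_{0,0}=(1-\tau)u+\tau\delta$, and $H_{0,s}=u$ for $s\ne0$.
3. For $1\le i\le r$, the label $H_{i,s}$ chooses $x\in\mathbb F_q$ uniformly and appends it to an instance of $H_{i-1,s-a_ix}$.
4. Put $K_0=H_{r,0}$. For $1\le i\le r$, the label $K_i$ appends a 0 to an instance of $K_{i-1}$, subject to the test $z_i=0$.

There are at most $2q^2$ labels. Let the compound frequencies be independent and uniform on $[q^{-3},2q^{-3}]$, with the remaining mass on size 1. This $Q$ is $M$-generic. Fix its value.

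Write an image as $(y,x)$, where $y\in\mathbb F_q^r$, and omit the zeros appended in item 4. By induction,

$$H_{i,s}(y,x)=q^{-i}\Big[u(y)+\tau\,1_{a_1x_1+\dots+a_ix_i=s}\,\big(\delta(y)-u(y)\big)\Big].$$

Thus each $H_{i,s}$ is within $2\tau$ of uniform in $\ell_1$. Also

$$K_0=u\otimes u+q^{-r}(\delta-u)\otimes h_a,$$

where $h_a$ is uniform on the hyperplane $a^\perp$. The label $K_i$ is $K_0$ conditioned on $y_1=\dots=y_i=0$, an event of probability

$$c_i=q^{-i}(1-q^{-r})+q^{-r}.$$

The test for $K_i$ accepts with probability $c_i/c_{i-1}\ge1/q$. So $W\le q$, and the system is $M$-bounded. Furthermore,

$$K_i=\alpha_i\otimes u+\alpha_i'\otimes h_a,$$

where $\alpha_i$ and $\alpha'_i$ do not depend on $a$, and

$$\|\alpha_i'\|_1\le\frac{2q^{-r}}{c_i}\le2,\qquad\|\alpha'_r\|_1=\frac{1-q^{-r}}{2-q^{-r}}\ge\frac13 .$$

For the reference distribution, replace each $H_{i,s}$ by the uniform distribution, and replace $h_a$ by $u$ in $K_1,\dots,K_r$. For any query, the true and reference expectations differ by at most $2\tau+|\mathbb E_{h_a}F-\mathbb E_uF|$. Here $F$ is a function on $\mathbb F_q^r$ that depends on the query but not on $a$, and $|F|\le2$. In terms of Fourier coefficients,

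$$\mathbb E_{h_a}F-\mathbb E_uF=\sum_{c\ne0}\hat F(ca).$$

By Cauchy–Schwarz and Parseval, the squares of these differences sum to at most $4q$ over all hyperplanes. There are at least $q^{r-1}$ hyperplanes. The tolerance is $\zeta=q^{-r/4}$, and $2\tau\le\zeta/2$. So we may take

$$\rho=16q^{2-r}\zeta^{-2}\le16q^{-r/4}.$$

Distinct hyperplanes have $\|h_a-h_{a'}\|_1\ge1$, and $K_r$ is the only label of size $3r$. The corresponding image distributions are therefore at least $q^{-3}/3>2/M$ apart, and we may take $\rho'=q^{1-r}\le1/4$. By (16), $t\ge1/(4\rho)\ge M^{r/16}/64$. $\square$

**Remarks.**

1. The example can be balanced. Instead of appending a terminal $x$, append the block $(x,0,\dots,0)$, as long as the current image. These blocks are built by doubling and need at most $3rq$ further labels, none of which depends on $a$. The tests refer to the informative coordinates. If $r\le\log_2q$, the images have size at most $M$, and the proof is unchanged. So quasi-polynomial cost is unavoidable for statistical query algorithms, even when every join has two equal halves.

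2. The proof uses nontrivial binding tests. We do not know whether the dependence on depth is necessary for context-free systems with generic frequencies.

### 6.2 Frequencies

Finally, we return to the systems of §2, which adapt the parity constructions of [11] and [16].

**Proposition 6.2** *Let $n=2^d\ge2$, and let $l_0$ be the label of size $n$ in the systems of §2. Suppose that $Q(l_0)>0$, and that $Q(v,+)=Q(v,-)$ for every proper dyadic interval $v$. Any statistical query algorithm on images, with tolerance $2^{-n/4}$, that estimates $f$ with $\ell_1$ error less than $Q(l_0)/2$, with probability at least $1/2$ for every secret, makes at least $2^{n/2}/4$ queries.*

**Proof.** Only $f_n=Q(l_0)\,u\cdot(1+\pi_{[1,n]})$ depends on the secret. For the reference distribution, replace it by $Q(l_0)u$. The $2^n$ possible functions $\pi_{[1,n]}$ are orthonormal under $u$. By Bessel's inequality, any query separates the true distribution from the reference by more than $2^{-n/4}$ for at most $2^{n/2}$ secrets. So $\rho=2^{-n/2}$. Distinct secrets give distributions at distance $Q(l_0)$, so $\rho'=2^{-n}$. Apply (16). $\square$

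The proposition covers the classical situation, in which only complete objects are seen, and also the situation in which all labels are equally frequent. Perturb the frequencies by an inverse polynomial amount, and Theorem 3.1 learns the same systems, to inverse polynomial accuracy, in time $n^{O(\log n)}$.
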